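# A Short Proof of the Variance-Dependent Bound for Kernelized Online Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AlQuabeh, Mukhoty and Gu (2023) bound the regret of online pairwise gradient descent with random Fourier features in terms of the variance of a buffer-based gradient. Their theorem is false as printed: it evaluates each loss before the update, whereas their argument evaluates it afterwards. We give a short, self-contained proof of the inequality that their argument addresses, with the same constants, step sizes and confidence level. The proof replaces uniform kernel approximation by successive orthogonal projections, and uses no covering argument or exponential concentration inequality. It also removes an unstated interpolation hypothesis and gives a failure probability independent of the input dimension. For the loss before the update, we give a counterexample and two corrected bounds.

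## 1 Introduction

In pairwise learning, which includes ranking and AUC maximization, a loss is attached to two examples at a time. An exact online gradient therefore requires the whole history. The FPOGD algorithm of AlQuabeh, Mukhoty and Gu (2023), cited below as [AMG], keeps one past example per cluster and replaces the kernel by $D$ random Fourier features (RFFs). Their main result [AMG, Theorem 3] states that, with high probability, the regret is at most

$$
\mathcal B:=\frac M2T\|w^*\|_1^2\delta^2+\frac{\|\bar w^*\|^2}{2\eta}+\eta\sum_{t=2}^T\mathbb V(u_t). \tag{1}
$$

The notation is given in Sections 2 and 3.

**The printed statement cannot be proved.** There is a stream with $\mathcal B=0$ and regret $\Omega(\eta T)$ (Proposition 7). The argument in [AMG, Appendix A.3] concerns the loss $L_t(w_t)$ in place of $L_t(w_{t-1})$, takes expectations over the buffer, and assumes an unbiased buffer gradient. We prove the theorem in this form. Neither the change of index nor unbiasedness can simply be dropped.

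The hard part of the original proof is delegated to the uniform approximation theorem of Rahimi and Recht (2007). Much less is needed: one fixed vector, the list of predictions of $w^*$, must be close to the *span* of the sampled features. Table 1 compares the two arguments.

**Table 1: Ingredients of the two proofs.**

| Step | [AMG] | This paper |
|---|---|---|
| Gradient step | Distance and descent inequalities | One three-point inequality |
| Kernel error | Uniform bound (net, Hoeffding, Lipschitz estimate) and density in $L^2$ | Projections and Markov's inequality |
| First-order term | Takes $\nabla\ell(w^*,z,z')=0$ for every pair | Vanishes by optimality of $w^*$ |

The contributions are as follows.

- We prove (1) for the loss after the update, for all $\eta\le1/M$, without quoting any approximation or regret theorem. The whole proof is in Appendices A.1–A.3.
- We obtain the printed failure probability and also the dimension-free bound $e^{1-D\delta^2/12}$.
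- We refute the bound for the loss before the update and repair it in two ways.

Sections 2 and 3 give the setting and the algorithm. Section 4 states the results, Section 5 credits earlier work, and Section 6 concludes.

## 2 Problem Setting

Fix a stream $z_t=(x_t,y_t)$, $1\le t\le T$, with inputs in a set $\mathcal X\subset\mathbb R^d$ of diameter $R$. If the stream is random, condition on it. The local and total losses are

$$
L_t(w)=\frac1{t-1}\sum_{i<t}\ell(w,z_t,z_i),\qquad F(w)=\sum_{t=2}^TL_t(w).
$$

A hypothesis $w$ is a function on $\mathcal X^2$, and $\ell(w,z,z')$ depends on it through the prediction $w(x,x')$. The same loss can thus be evaluated on both spaces below.

Let $\mathcal G(x,x')=\mathbb E\cos(q^\top(x-x'))$ be a normalized shift-invariant kernel, with $q$ drawn from its spectral distribution. For $p=(x,x')$ put

$$
\psi_q(p)=(\cos q^\top x-\cos q^\top x',\ \sin q^\top x-\sin q^\top x')\in\mathbb R^2 .
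$$

The pairwise kernel of [AMG], a signed sum of four values of $\mathcal G$, equals

$$
k(p,p')=\mathbb E\langle\psi_q(p),\psi_q(p')\rangle .
$$

Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $k_p=k(p,\cdot)$.

Let $\sigma$ be any constant with $\mathbb E(q^\top v)^2\le\sigma^2\|v\|^2$ for all $v$. This covers both the Rahimi–Recht parameter $(\mathbb E\|q\|^2)^{1/2}$ and the Gaussian scale in $q\sim\mathcal N(0,\sigma^2I)$. Since a chord is no longer than its arc,

$$
\|\psi_q(p)\|\le2,\qquad k(p,p)\le\sigma^2R^2. \tag{2}
$$

Draw independent frequencies $q_1,\dots,q_m$, where $m=D/2$, and set $\Psi(p)=m^{-1/2}(\psi_{q_j}(p))_{j\le m}$. The approximated space $\hat{\mathcal H}$ is Euclidean $\mathbb R^D$, with $w(p)=\langle w,\Psi(p)\rangle$.

As in [AMG], $w^*$ and $\bar w^*$ are minimizers of $F$ over $\mathcal H$ and $\hat{\mathcal H}$, which are assumed to exist. We write

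$$
w^*=\sum_{i\ne j}a_{ij}k_{(x_i,x_j)},\qquad \|w^*\|_1=\sum_{i\ne j}|a_{ij}|.
$$

### 2.1 Assumptions

The first two assumptions apply on $\mathcal H$ and, almost surely, on $\hat{\mathcal H}$. They are used on both spaces in [AMG].

**Assumption 1 (Smoothness).** The gradient of $\ell(\cdot,z,z')$ is $M$-Lipschitz.

**Assumption 2 (Convexity).** The function $\ell(\cdot,z,z')$ is convex.

**Assumption 3 (Unbiased buffer).** Given the features and the earlier rounds, the buffer gradient $u_t$ has mean $\nabla L_t(w_{t-1})$.

Assumption 3 is the starting point of [AMG, Appendix A.3]. It holds if representatives are drawn afresh and uniformly from their clusters, or if the gradient is constant on each cluster. It is not automatic for FIFO or reservoir buffers, and we do not claim it for them. The kernel integrability assumption of [AMG] holds automatically because $k$ is bounded.

We write $\mathbb E_B$ for expectation over the buffer with the features fixed, and set

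$$
\mathbb V(u_t)=\mathbb E_B\big\|u_t-\mathbb E_B[u_t\mid\text{earlier rounds}]\big\|^2 .
$$

This is at most the trace of the covariance of $u_t$ under $\mathbb E_B$, so our upper bounds also hold with that definition.

### 2.2 Preliminaries

One lemma accounts for the randomness of the features.

**Lemma 1.** *Let $X_1,\dots,X_m$ be i.i.d. vectors in a Euclidean space, with mean $f$ and $\mathbb E|X_1|^2\le V$, where $V>0$. For every $y>0$,*

$$
\Pr\big[\operatorname{dist}(f,\operatorname{span}\{X_1,\dots,X_m\})^2>yV\big]\le e^{1-my}.
$$

See Appendix A.1.

## 3 The Algorithm

At round $t$, FPOGD holds a partition of $z_1,\dots,z_{t-1}$ into clusters $\mathcal C^t_j$, with one buffered representative $z_{B_t[j]}$ of each. Starting from $w_1=0$, it computes

$$
u_t=\sum_j\frac{|\mathcal C_j^t|}{t-1}\nabla\ell(w_{t-1},z_t,z_{B_t[j]}),\qquad w_t=w_{t-1}-\eta u_t .
$$

The example $z_t$ then joins the nearest cluster if its centroid is within a threshold, and otherwise opens a new one. Under the FIFO rule, $z_t$ becomes the representative of its cluster.

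We follow the analysis of [AMG] in starting at zero, drawing the frequencies once, and scaling the features by $\sqrt{2/D}$. Their pseudocode places the draw inside the loop and uses the factor $2/\sqrt D$.

## 4 Regret Analysis

Define the regret before and after the update by

$$
\mathcal R=\sum_{t=2}^TL_t(w_{t-1})-F(w^*),\qquad
\mathcal R^+=\sum_{t=2}^TL_t(w_t)-F(w^*).
$$

**Theorem 2 (Main theorem).** *Let Assumptions 1–3 hold, and let $0<\eta\le1/M$ and $\delta>0$. Then $\mathbb E_B\mathcal R^+\le\mathcal B$ with probability at least $1-\alpha$ over the features, where*

$$
\alpha=\min\Big\{2^8\,\frac{\sigma R}{\delta}\exp\Big(-\frac{D\delta^2}{4d+8}\Big),\ \exp\Big(1-\frac{D\delta^2}{12}\Big)\Big\}.
$$

**Remark 3.** The first entry of the minimum is the failure probability printed in [AMG]. By the second, $D\ge12\sqrt T(1+\log(1/\beta))$ features suffice for $\delta=T^{-1/4}$ and confidence $1-\beta$, whatever the values of $d$, $\sigma$ and $R$.

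Theorem 2 follows by adding the bounds of Theorems 4 and 5.

### 4.1 Regret in the Approximated Space

**Theorem 4.** *Under Assumptions 1–3, for $0<\eta\le1/M$,*

$$
\mathbb E_B\sum_{t=2}^TL_t(w_t)-F(\bar w^*)\le\frac{\|\bar w^*\|^2}{2\eta}+\eta\sum_{t=2}^T\mathbb V(u_t).
$$

See Appendix A.2.

### 4.2 Regret of the RFF Approximation

**Theorem 5.** *Let Assumption 1 hold on $\mathcal H$. With probability at least $1-\alpha$,*

$$
F(\bar w^*)-F(w^*)\le\frac M3T\|w^*\|_1^2\delta^2 .
$$

See Appendix A.3.

**Remark 6.** A bound quadratic in $\delta$ relies on the disappearance of a first-order term. For this, [AMG, Appendix A.5] uses $\nabla\ell(w^*,z,z')=0$ for every pair. That is an interpolation hypothesis, and it does not follow from optimality. Our proof needs only $\nabla F(w^*)=0$.

### 4.3 Regret Before the Update

The remaining results concern the printed statement and are not used for Theorem 2.

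**Proposition 7.** *There is a squared loss satisfying Assumptions 1 and 2, with the Gaussian kernel and $d=M=\sigma=R=1$, such that the following hold for FPOGD with the FIFO rule, every even $D$, and every $0<\eta\le1$.*

*(a) For every odd $T\ge3$, there are a stream and a clustering threshold for which Assumption 3 holds and $\mathcal B=0$, but almost surely*

$$
\mathcal R\ge\frac{\eta(T-1)}{64}\|\Psi(1,0)\|^2>0 .
$$

*(b) There are a stream and a clustering threshold, violating Assumption 3, for which $\mathcal R^+>0=\mathcal B$ almost surely.*

The printed success probability tends to one as $D\to\infty$, so (a) refutes [AMG, Theorem 3] as stated. See Appendix A.4.

**Corollary 8.** *Under the hypotheses of Theorem 2, the following hold with probability at least $1-\alpha$.*

*(a) $\mathbb E_B\mathcal R\le\mathcal B+\eta\sum_{t=2}^T\mathbb E_B\|\nabla L_t(w_{t-1})\|^2$.*

*(b) Suppose also that $\nabla\ell(w^*,z_t,z_i)=0$ for all $i<t$. Then $\mathbb E_B\mathcal R\le\mathcal B$ for $\eta\le1/(3M)$, and $\mathbb E_B\mathcal R\le3\mathcal B$ for $\eta\le1/M$.*

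See Appendix A.5. We do not know whether the factor $3$ in (b) can be removed for the larger step sizes.

## 5 Related Work

Lu et al. (2016) analyzed online gradient descent with RFFs through the uniform bound of Rahimi and Recht (2007). The same route is taken by Li and Liao (2023, Appendix B), by [AMG], and by AlQuabeh, de Vazelhes and Gu (2024), whose approximation term for Lipschitz losses is linear in $\delta$. Sutherland and Schneider (2015) sharpen the uniform bound. They also give $L^2$ bounds that avoid nets, as do Rahimi and Recht (2008), using McDiarmid's inequality for a sample average. Lemma 1 uses the whole span and needs only a second moment.

The ideas in Lemma 1 are known. The mean-square rate $1/m$ goes back to Maurey (see Pisier, 1981), and approximation by one vector at a time appears in Jones (1992). The closest work is Griebel and Oswald (2018), who bound the expected squared error for randomly selected subspaces, including a stochastic orthogonal matching pursuit. The thresholding step that turns our recursion into a tail bound is due to Richtárik and Takáč (2014, Theorem 1), and we reproduce it in full. The simplification here comes from applying these ideas to the predictions of $w^*$, together with the cancellation in Remark 6.

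Theorem 4 is the standard three-point argument for smooth stochastic optimization (Lan, 2012; Dekel et al., 2012). Corollary 8(b) uses self-bounding as in Srebro, Sridharan and Tewari (2010). It is related to bounds in terms of gradients at the comparator, due to Gao et al. and discussed by Sakaue (2026, Appendix H.2).

## 6 Conclusion

For the loss after the update, the bound (1) follows from a telescoping inequality and a projection lemma. For the loss before the update it is false in general, and Corollary 8 gives valid replacements. As in [AMG], the bias of a persistent buffer lies outside the analysis.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Rescale so that $V=1$. Let $r_j$ be the component of $f$ orthogonal to $X_1,\dots,X_j$, and put $Y_j=|r_j|^2$. Then $1\ge Y_0\ge Y_1\ge\cdots$.

We have $Y_{j+1}\le|r_j-\lambda X_{j+1}|^2$ for every real $\lambda$. Minimizing over $\lambda$ gives

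$$
\langle r_j,X_{j+1}\rangle\le|X_{j+1}|\sqrt{Y_j-Y_{j+1}} .
$$

Take the expectation $\mathbb E_j$ given $X_1,\dots,X_j$. The left side becomes $\langle r_j,f\rangle=Y_j$, so Cauchy–Schwarz yields

$$
\mathbb E_jY_{j+1}\le Y_j-Y_j^2 .
$$

The variables $Z_j=Y_j\mathbf 1\{Y_j>y\}$ satisfy the same inequality, because $Z_{j+1}\le Y_{j+1}$ and both sides vanish when $Y_j\le y$. Put $b_j=\mathbb EZ_j$. Since $\mathbb EZ_j^2$ is at least $b_j^2$ and at least $yb_j$,

$$
b_{j+1}\le b_j-b_j^2\le\frac{b_j}{1+b_j},\qquad b_{j+1}\le e^{-y}b_j .
$$

The first inequality gives $b_j\le1/(j+1)$ by induction, so $b_n\le y$ for $n=\lfloor1/y\rfloor$. For $m\ge n$, Markov's inequality and the second give

$$
\Pr[Y_m>y]\le b_m/y\le e^{-y(m-n)}\le e^{1-my}.
$$

For $m<n$ the claimed bound exceeds one. ∎

### A.2 Proof of Theorem 4

Write $v=\bar w^*$, $g_t=\nabla L_t(w_{t-1})$ and $\xi_t=u_t-g_t$. By convexity, smoothness and $M\le1/\eta$,

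$$
\begin{aligned}
L_t(w_t)-L_t(v)&\le\langle g_t,w_t-v\rangle+\frac{\|w_t-w_{t-1}\|^2}{2\eta}\\
&=\frac{\|w_{t-1}-v\|^2-\|w_t-v\|^2}{2\eta}+\langle\xi_t,v-w_t\rangle ,
\end{aligned}
$$

where the equality substitutes $g_t=(w_{t-1}-w_t)/\eta-\xi_t$.

Now $v-w_t=(v-w_{t-1}+\eta g_t)+\eta\xi_t$, and the vector in parentheses is determined by the stream, the features and the earlier rounds. Assumption 3 therefore gives $\mathbb E_B\langle\xi_t,v-w_t\rangle=\eta\mathbb V(u_t)$. Sum over $t$ and use $w_1=0$. ∎

### A.3 Proof of Theorem 5

Let $p$ range over the observed pairs $(x_t,x_i)$, $i<t$, with repetition. Put $\mu_p=1/(t-1)$, so that $\sum_p\mu_p\le T$, and write $\ell(w,z_t,z_i)=\phi_p(w(p))$. Discard the pairs with $k(p,p)=0$, since almost surely every hypothesis in either space vanishes there. On vectors of predictions, use the Euclidean norm

$$
|w|^2=\sum_p\mu_p\frac{w(p)^2}{k(p,p)} .
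$$

*Reduction to a distance.* Assumption 1, applied in the direction $k_p$, says that $\phi_p'$ is Lipschitz with constant $M/k(p,p)$. With $c_p=\mu_p\phi_p'(w^*(p))$, every $w\in\hat{\mathcal H}$ therefore satisfies

$$
F(w)-F(w^*)\le\sum_pc_p\big(w(p)-w^*(p)\big)+\frac M2|w-w^*|^2 .
$$

Optimality gives $\sum_pc_pk_p=\nabla F(w^*)=0$. Hence $\sum_pc_pw^*(p)=0$, and

$$
\mathbb E\Big\|\sum_pc_p\psi_q(p)\Big\|^2=\Big\|\sum_pc_pk_p\Big\|_{\mathcal H}^2=0 .
$$

Thus $\sum_pc_p\Psi(p)=0$ almost surely, and the linear term vanishes for all $w\in\hat{\mathcal H}$ at once. Consequently,

$$
F(\bar w^*)-F(w^*)\le\frac M2\min_{w\in\hat{\mathcal H}}|w-w^*|^2 .
$$

With $A=\|w^*\|_1$, it remains to bound this minimum by $\frac23TA^2\delta^2$.

*Bounding the distance.* If $A=0$ or $\delta\ge2\sigma R$, take $w=0$. Indeed, Cauchy–Schwarz and (2) give

$$
|w^*|^2\le T\|w^*\|_{\mathcal H}^2\le TA^2\sigma^2R^2\le\tfrac14TA^2\delta^2 .
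$$

Otherwise set

$$
\theta_q=\sum_{i\ne j}a_{ij}\psi_q(x_i,x_j),\qquad X_q(p)=\langle\theta_q,\psi_q(p)\rangle .
$$

The functions $X_{q_1},\dots,X_{q_m}$ belong to $\hat{\mathcal H}$ and are i.i.d. with mean $w^*$. Since $\|\theta_q\|\le2A$ and $\mathbb E\|\psi_q(p)\|^2=k(p,p)$, we have $\mathbb E|X_q|^2\le4TA^2$.

Apply Lemma 1 with $V=4TA^2$, $y=\delta^2/6$ and $m=D/2$. The required bound fails with probability at most $e^{1-D\delta^2/12}$. This equals $\alpha$ in the present case, because $2^8\sigma R/\delta>2^7>e$ and $4d+8\ge12$. ∎

This completes the proof of Theorem 2.

### A.4 Proof of Proposition 7

Take $\mathcal X=\{0,1\}$, $q\sim\mathcal N(0,1)$, labels in $[-2,2]$, and

$$
\ell(w,z,z')=\tfrac18\big(w(x,x')-y(x-x')\big)^2 .
$$

By (2), this loss is convex and $1$-smooth on both spaces. Put $s=w(1,0)$, $s_t=w_t(1,0)$ and $\gamma=\eta\|\Psi(1,0)\|^2/4$. Almost surely $0<\gamma\le1$. The loss equals $\frac18(s-y)^2$ if $x\ne x'$, and zero otherwise.

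**(a)** Let the inputs alternate, and choose a threshold that keeps $0$ and $1$ in separate clusters. The loss depends on $z'$ only through $x'$. So $u_t$ is the exact gradient, Assumption 3 holds, and $\mathbb V(u_t)=0$.

The fraction of earlier inputs different from $x_t$ is $\rho_t=\lfloor t/2\rfloor/(t-1)\in[\frac12,1]$. Choose $y_t=(-1)^t/\rho_t$ for $t\ge2$. Then

$$
8\big(L_t(w)-L_t(0)\big)=\rho_ts^2-2(-1)^ts,\qquad s_t=s_{t-1}+\gamma\big((-1)^t-\rho_ts_{t-1}\big).
$$

As $T$ is odd, the linear terms cancel in $F$. Hence $w^*=\bar w^*=0$ and $\mathcal B=0$. For even $t$, rounds $t$ and $t+1$ contribute to $8\mathcal R$ the amount

$$
\begin{aligned}
\rho_ts_{t-1}^2+\rho_{t+1}s_t^2+2(s_t-s_{t-1})
&\ge\rho_ts_{t-1}^2+2\gamma(1-\rho_ts_{t-1})\\
&=\rho_t(s_{t-1}-\gamma)^2+2\gamma-\rho_t\gamma^2\ \ge\ \gamma .
\end{aligned}
$$

There are $(T-1)/2$ such pairs of rounds, so $\mathcal R\ge\gamma(T-1)/16$.

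**(b)** Take $T=3$, inputs $0,1,1$, labels $y_2=1$ and $y_3=-2$, and a threshold that produces a single cluster. Then $F(w)-F(0)=3s^2/16$ and the gradients are deterministic, so $\mathcal B=0$. At round $3$ the buffer holds $z_2$, so $u_3=0$. Thus $s_2=s_3=\gamma$ and $\mathcal R^+=3\gamma^2/16>0$. ∎

The smoothness assumption in [AMG] is worded jointly in $(w,z,z')$. To meet that wording, continue the square along its tangents outside $[-4,4]$. Each $s_t$ is a convex combination of $s_{t-1}$ and $y_t$, so all residuals stay in $[-4,4]$ and the iterates and minimizers are unchanged. The gradient in $w$ is then jointly Lipschitz with an absolute constant $M\ge1$, and both examples apply for every $\eta\le1/M$.

### A.5 Proof of Corollary 8

Work on the event of Theorem 5, with the notation of Appendix A.2.

**(a)** Convexity gives $L_t(w_{t-1})-L_t(w_t)\le\eta\langle g_t,u_t\rangle$. The right side has expectation $\eta\mathbb E_B\|g_t\|^2$. Sum over $t$ and add $\mathbb E_B\mathcal R^+\le\mathcal B$.

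**(b)** Put $h_t=\nabla L_t(v)$ and $\Delta=F(v)-F(w^*)$. By hypothesis, $w^*(p)$ minimizes each $\phi_p$ retained in Appendix A.3. So for $w\in\hat{\mathcal H}$,

$$
L_t(w^*)\le L_t\big(w-\nabla L_t(w)/M\big)\le L_t(w)-\frac{\|\nabla L_t(w)\|^2}{2M}.
$$

It follows that

$$
\sum_t\|g_t\|^2\le2M\mathcal R,\qquad\sum_t\|h_t\|^2\le2M\Delta. \tag{3}
$$

Since $L_t$ is convex with $M$-Lipschitz gradient on $\mathbb R^D$, the co-coercivity inequality (Nesterov, 2004, Theorem 2.1.5) states that

$$
L_t(w_{t-1})-L_t(v)\le\langle g_t,w_{t-1}-v\rangle-\frac{\|g_t-h_t\|^2}{2M}.
$$

Expanding $\|w_t-v\|^2$, using Assumption 3 and telescoping gives

$$
\sum_t\mathbb E_B\langle g_t,w_{t-1}-v\rangle\le\frac{\|v\|^2}{2\eta}+\frac\eta2\sum_t\big(\mathbb E_B\|g_t\|^2+\mathbb V(u_t)\big).
$$

Also $\|g-h\|^2\ge\frac13\|g\|^2-\frac12\|h\|^2$, the difference being $\frac16\|2g-3h\|^2$. Combining these three inequalities with (3),

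$$
\mathbb E_B\mathcal R\le\frac32\Delta+\frac{\|v\|^2}{2\eta}+\frac\eta2\sum_t\mathbb V(u_t)+\max\Big\{\eta M-\frac13,\,0\Big\}\,\mathbb E_B\mathcal R .
$$

By Theorem 5, the first three terms sum to at most $\mathcal B$. The last coefficient is zero for $\eta\le1/(3M)$ and at most $2/3$ for $\eta\le1/M$. ∎
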